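\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\RR}{\mathbf R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ca}{\widehat{\mathcal C}_\alpha}
\newcommand{\Qn}{\widehat{\mathcal Q}_n}
\newcommand{\test}{\mathrm{test}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\nties}{n_{\mathrm{ties}}}
\newcommand{\nuo}{\nu^{\mathrm{out}}}
\newcommand{\nui}{\nu^{\mathrm{in}}}
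\newcommand{\tp}{\widetilde p}

\title{Optimal Transport Conformal Prediction\\ without Splitting the Calibration Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport turns vector-valued conformity scores into prediction regions of free shape. The coverage theorem of Thurin, Nadjahi and Boyer (2025) requires the transport to be fitted on one part of the calibration set and thresholded on another, and its upper bound contains an uncontrolled number of ties. The split has since been removed for exact assignments to $n+1$ reference points. We remove it for entropic transport to an arbitrary reference measure, at every regularization $\eps>0$. One fits a single plan on all $n$ scores and replaces its density $p$ by $(n+1)p/(n+p)$. Under exchangeability alone, the resulting randomized region has coverage at least $\alpha$. For bounded scores in $\R^d$, the excess coverage is $O((1+1/\eps)^{d/2}/n)$. For i.i.d.\ data, the coverage given the calibration set is at least $\alpha-O(n^{-1/2})$ with high probability, with constants that do not depend on the dimension, the regularization, the reference or the distribution. We also treat the unregularized map of Thurin et al. Dropping the split at most doubles its miscoverage, and the factor two is sharp. With a balanced split, their tie term is $O(\log n/n)$.
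\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk2005} surrounds the output of any predictor with a set that contains the true response with a prescribed probability $\alpha$. With real-valued scores, one calibration sample is enough: the empirical distribution function ranks the scores, and the quantile lemma says that it ranks a new score almost uniformly.

For scores in $\R^d$, Monge--Kantorovich (MK) ranks \citep{chernozhukov2017,hallin2021} take the place of the distribution function. \citet{thurin2025} built a conformal method, OT-CP, on these ranks, and \citet{klein2025} proposed a version based on entropic transport, which is cheaper to compute. An empirical transport map can overfit, so both methods split the calibration set. The map is fitted on $n_1$ scores, and the norms of the ranks of the other $n_2$ scores supply a threshold. Theorem~2.4 of \citet{thurin2025} states that
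\begin{equation}\label{eq:source}
\alpha\le \PP\big(Y_\test\in\Ca(X_\test)\big)\le \alpha+\frac{\nties}{n_2+1},
\end{equation}
where $\nties$ is the largest number of held-out scores that share a rank. They explain that the split is used because the stability argument behind the quantile lemma is not available for transport maps.

\citet{ndiaye2025} avoids the split by matching the calibration scores and a candidate score to $n+1$ reference points of equal mass. He shows that one polyhedral partition describes the result for all candidates. By a result of \citet[Section~2.1]{xu2026}, the probabilities of its cells have an exact Dirichlet law, which also settles the coverage of that method given the calibration set. Both arguments use the fact that the optimal plan is a permutation, and they do not apply to entropic plans. For those, full conformal prediction needs a new transport problem for each candidate. In general it also offers no guarantee given the calibration set \citep{bian2023}.

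\paragraph{Contributions.}
We prove a quantile lemma for entropic transport. Let $p(u\mid s)$ be the density of the rank $u$ of a score $s$ under the plan fitted on $n$ scores. For exchangeable scores,
\begin{equation}\label{eq:headline}
\E\left[\frac{p(u\mid S_\test)}{n+p(u\mid S_\test)}\right]\le\frac1{n+1}\qquad\text{for every }u.
\end{equation}
This holds for every reference measure, regularization and dimension. In Section~\ref{sec:method} we deduce a version of \eqref{eq:source} in which all $n$ scores are used to fit the plan, none is held out, and $\nties$ is replaced by an explicit quantity (Theorem~\ref{thm:main}). We then prove a coverage bound of order $n^{-1/2}$ given the calibration set, with absolute constants (Theorem~\ref{thm:pac}). The regions converge to the MK quantile region as the regularization vanishes (Proposition~\ref{prop:consistency}).

Section~\ref{sec:unreg} returns to the unregularized map of \citet{thurin2025}. We determine its worst-case loss of coverage when the split is dropped, and we replace $\nties$ in \eqref{eq:source} by a deterministic term. Proofs are in Appendix~\ref{app:proofs}. The origins of the ideas they use are discussed in Appendix~\ref{app:related}.

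\section{Methodology}\label{sec:method}

\subsection{Setting}

A score function $s:\mathcal X\times\mathcal Y\to\R^d$ is fixed in advance, for instance the residual $y-\hat f(x)$ of a trained model. The calibration pairs $(X_i,Y_i)_{i\le n}$ have scores $D=(S_1,\dots,S_n)$, and the test pair has score $S_\test$. As in \eqref{eq:source}, $\alpha\in(0,1)$ is the target coverage. We write $(a)_m=a(a+1)\cdots(a+m-1)$.

The reference $\nu$ is any probability measure on the closed unit ball of $\R^d$, and $M\le\infty$ is the cardinality of its support. A random reference is allowed if it is independent of the data, in which case we condition on it. Two examples are the \emph{spherical uniform} law, whose radius and direction are independent and uniform, and the reference of \citet{thurin2025},
\begin{equation}\label{eq:ref}
\nu=\frac1n\sum_{j=1}^n\delta_{U_j},\qquad U_j=\frac jn\,\theta_j,\qquad \theta_j\ \text{i.i.d.\ uniform on the unit sphere.}
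\end{equation}

\subsection{Optimal transport toolbox}

Fix $\eps>0$. For a continuous function $\psi$ on the unit ball, put
\[
\psi^\eps(s)=\eps\log\int e^{(\langle u,s\rangle-\psi(u))/\eps}\,d\nu(u),\qquad
F_D(\psi)=\sum_{i=1}^n\psi^\eps(S_i)+n\int\psi\,d\nu .
\]
The problem $\Phi(D)=\min_\psi F_D(\psi)$ is the semi-dual of entropic transport between the empirical law of $D$ and $\nu$. It has a minimizer $\psi_n$, which is unique on the support of $\nu$ up to an additive constant \citep[see][]{nutz2021}. The function
\[
p(u\mid s)=\exp\big\{\big(\langle u,s\rangle-\psi_n(u)-\psi_n^\eps(s)\big)/\eps\big\}
\]
satisfies the Schr\"odinger equations
\begin{equation}\label{eq:schrodinger}
\int p(u\mid s)\,d\nu(u)=1\quad(s\in\R^d),\qquad\qquad
\sum_{i=1}^n p(u\mid S_i)=n\quad(u\in\operatorname{supp}\nu).
\end{equation}
Thus the entropic rank of $s$ is the probability measure $p(u\mid s)\,d\nu(u)$. From now on $u$ ranges over the support of $\nu$.

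\begin{definition}[Damped rank]
The damped rank density of $s\in\R^d$ is
\[
\tp(u\mid s)=\frac{(n+1)\,p(u\mid s)}{n+p(u\mid s)}.
\]
\end{definition}

Damping has little effect where $p\ll n$. It acts where a score would take a large share of the mass at $u$ from the whole calibration set. By Jensen's inequality, $\int\tp(u\mid s)\,d\nu(u)\le1$.

\subsection{OT-CP without splitting}

Write $\nu=\nui+\nuo$, where $\nuo$ is the outermost part of $\nu$ of mass $1-\alpha$. That is, for a suitable radius $r$, $\nuo$ is the restriction of $\nu$ to $\{\|u\|>r\}$ plus a fraction of its restriction to $\{\|u\|=r\}$. The procedure has three steps.
\begin{enumerate}
\item \textbf{Transport.} Compute $\psi_n$ from all $n$ calibration scores.
\item \textbf{Quantile region.} Draw $\tau$ uniformly on $[0,1]$, independently of the data, and set
\[
\Qn(\alpha)=\{s:T_\alpha(s)\le\tau\},\qquad T_\alpha(s)=\int\tp(u\mid s)\,d\nuo(u)\in[0,1].
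\]
\item \textbf{Prediction set.} Return $\Ca(x)=\{y:s(x,y)\in\Qn(\alpha)\}$.
\end{enumerate}
A score is therefore excluded with probability equal to the mass that its damped rank gives to the outer part of the reference. No threshold is estimated, and for fixed $\tau$ the regions are nested in $\alpha$. All coverage probabilities for this procedure include the draw of $\tau$.

\begin{remark}[Computational aspects]\label{rem:comp}
For a reference with $M$ atoms, step~1 is one run of Sinkhorn's algorithm, at a cost of $O(nM)$ per iteration. Testing a candidate then costs $O(Md)$. An inexact solution can also be used. Suppose $F_D(\psi)\le\Phi(D)+\eps\eta$, and define $p$ from $\psi$. The lower bound in Theorem~\ref{thm:main} still holds if the denominator of $\tp$ is replaced by $p(u\mid s)+e^\eta\sum_{i\le n}p(u\mid S_i)$.
\end{remark}

\subsection{Coverage guarantees}

\begin{theorem}[Coverage without splitting]\label{thm:main}
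Suppose that the calibration pairs and the test pair are exchangeable. For every reference $\nu$, every $\eps>0$ and every $\alpha\in(0,1)$,
\[
\alpha\ \le\ \PP\big(Y_\test\in\Ca(X_\test)\big)\ \le\ \alpha+\frac{\E[\neff]}{n+1},
\]
where
\[
\neff=\min\Big\{n+1,\ M,\ e^{2\rho/\eps},\ \Big(e+\frac{4e\rho}{d\eps}\Big)^{d/2}\Big\}
\]
and $\rho$ is the radius of the smallest ball that contains $S_1,\dots,S_n,S_\test$.
\end{theorem}

The hypothesis is that of \eqref{eq:source}. The scores may have atoms or heavy tails, and they may lie on a set of lower dimension. The reference may have more atoms than there are scores, or none. For bounded scores and fixed $\eps$, the excess coverage is $O(1/n)$, as for scalar conformal prediction, uniformly in the reference and the dimension.

The proof makes no use of stability. It compares the optimal \emph{values} of the $n+1$ problems obtained by leaving out one score. These values define a probability on the $n+1$ scores that is symmetric in the data and dominates the ratio in \eqref{eq:headline}.

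\begin{remark}[Damping is needed]
Let $\nu$ be spherical uniform, and let $s$ lie outside the convex hull of $D$. This happens almost surely for a test score if the scores are uniform on a sphere and $d\ge2$. By \eqref{eq:schrodinger},
\[
p(u+v\mid s)\ge p(u\mid s)\exp\{\min_i\langle v,s-S_i\rangle/\eps\}.
\]
The minimum is at least some $c>0$ for all $v$ in a small ball contained in $\{\|v\|<1-\alpha\}$. Integrating over that ball gives $\sup_{\|u\|\le\alpha}p(u\mid s)=O(e^{-c/\eps})$. So if $p$ is used in place of $\tp$ in step~2, the coverage tends to $0$ as $\eps\to0$, for every fixed $n$.
\end{remark}

Theorem~\ref{thm:main} averages over the calibration set. The next result applies to the calibration set actually drawn.

\begin{theorem}[Coverage given the calibration set]\label{thm:pac}
Suppose that the calibration pairs and the test pair are i.i.d. Let $\delta\in(0,1)$ and $L=\log(5/\delta)$. For every $\nu$, $\eps$ and $\alpha$, with probability at least $1-\delta$,
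\[
\PP\big(Y_\test\in\Ca(X_\test)\mid D\big)\ \ge\ \alpha-6L\sqrt{\frac{1-\alpha}{n+1}}-\frac{16L^2}{n+1}.
\]
\end{theorem}

The rate $n^{-1/2}$ is that of scalar conformal prediction \citep{vovk2012}, although the fitted potential may have $n-1$ free parameters. Since $\E|W|=\E W+2\E W_-$, the two theorems together give, with an absolute constant $C$,
\[
\E\,\big|\PP\big(Y_\test\in\Ca(X_\test)\mid D\big)-\alpha\big|\le \frac{C}{\sqrt n}+\frac{\E[\neff]}{n+1}.
\]

Because both theorems hold for all $\eps$, one may let $\eps$ decrease with $n$. The effect of $\tau$ then disappears, and the region converges to the usual MK quantile region.

\begin{proposition}[Consistency]\label{prop:consistency}
Let $\nu$ be spherical uniform, and let the scores be i.i.d.\ from an absolutely continuous law $P$ with bounded support. Let $\RR$ be the optimal map from $P$ to $\nu$ for the quadratic cost, and $\mathcal Q(\alpha)=\{s:\|\RR(s)\|\le\alpha\}$. If $\eps\log n\to0$ and $n\eps^{d/2}\to\infty$, then
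$\PP\big(S_\test\in\Qn(\alpha)\,\triangle\,\mathcal Q(\alpha)\big)\to0$.
\end{proposition}

\section{Unregularized ranks}\label{sec:unreg}

We now take $\eps=0$ and a finite reference $\nu=\sum_{j\le M}\nu_j\delta_{U_j}$. Let $\Psi_n\subset\R^M$ be the set of minimizers of
\[
\sum_{i=1}^n\max_j\{\langle U_j,S_i\rangle-\psi_j\}+n\sum_j\nu_j\psi_j ,
\]
and let $J_\psi(s)$ be the set of indices that maximize $\langle U_j,s\rangle-\psi_j$. For the reference \eqref{eq:ref}, the rank map of \citet{thurin2025} is $\RR_n(s)=U_j$ with $j\in J_\psi(s)$, for some $\psi\in\Psi_n$. We take the smallest such $j$. The set $\Psi_n$ is typically of full dimension, so $\RR_n$ depends on the solver. Our bounds hold for all choices at once.

Say that the scores are in \emph{general position} if $\sum_{k=1}^r\langle U_{j_k},S_{a_k}-S_{a_{k+1}}\rangle\ne0$ for all $r\ge2$, all distinct $j_1,\dots,j_r$ and all distinct $a_1,\dots,a_r$, where $a_{r+1}=a_1$.

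\begin{theorem}\label{thm:unreg}
Let $S_1,\dots,S_{n+m}$ be exchangeable, let $B\subset\{1,\dots,M\}$, and put $\kappa=\sum_{j\in B}(\lfloor n\nu_j\rfloor+1)$. Then
\[
\PP\big(\exists\,\psi\in\Psi_n:\ J_\psi(S_{n+r})\subset B\ \text{ for }r=1,\dots,m\big)\le\frac{(\kappa)_m}{(n+1)_m}.
\]
If the scores are almost surely in general position, the same bound holds with $J_\psi(S_{n+r})\cap B\neq\emptyset$ in place of $J_\psi(S_{n+r})\subset B$.
\end{theorem}

For $n+1$ atoms of equal mass, $\kappa=|B|$ and the right-hand side is the Beta moment that follows from the Dirichlet law of \citet{xu2026}. For the $n$ atoms of \eqref{eq:ref}, $\kappa=2|B|$.

\begin{corollary}\label{cor:source}
Use the reference \eqref{eq:ref} and any optimal potential. Let the data be exchangeable.
\begin{enumerate}
\item[(a)] For every integer $1\le\ell\le n$, we have $\PP\big(\|\RR_n(S_\test)\|>1-\ell/n\big)\le 2\ell/(n+1)$. In particular, $\ell=\lfloor(1-\alpha)(n+1)/2\rfloor$ gives a non-randomized region of coverage at least $\alpha$, without splitting.
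\item[(b)] If the data are i.i.d., then with probability at least $1-\delta$, for all optimal potentials,
\[
\PP\big(\|\RR_n(S_\test)\|>1-\ell/n\mid D\big)\le\frac{2\ell}{n+1}+\sqrt{\frac{\log(1/\delta)}{2(n+2)}} .
\]
\item[(c)] If $d\ge2$ and the scores are almost surely distinct, the split procedure of \citet{thurin2025} satisfies \eqref{eq:source} with $\nties/(n_2+1)$ replaced by
\[
\Big(\frac1{n_2+1}+\frac2{n_1+1}\Big)\log(4n_1).
\]
\end{enumerate}
\end{corollary}

The scalar quantile lemma would suggest a miscoverage of about $\ell/(n+1)$ in (a). This fails already in the plane.

\begin{proposition}[The factor two is sharp]\label{prop:sharp}
Let $d\ge2$ and $\zeta>0$, and let the scores be i.i.d.\ uniform on a segment. There is $\gamma_0>0$ such that, whenever $1\le\ell\le\gamma_0n$, some optimal potential for the reference \eqref{eq:ref}, chosen from the calibration set, gives
$\PP\big(\|\RR_n(S_\test)\|>1-\ell/n\big)\ge(2-\zeta)\ell/(n+1)$.
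\end{proposition}

\section{Conclusion and perspectives}

An entropic transport plan fitted on the whole calibration set gives valid prediction regions after one explicit correction. The marginal lower bound and the lower bound given the calibration set do not deteriorate with the dimension or as $\eps\to0$. For the unregularized map with $n$ atoms, reusing the calibration set costs at most a factor two in miscoverage, and no smaller factor is possible.

Some questions remain. The entropic regions are randomized, and we do not treat the deterministic region obtained by thresholding the barycentric map of \citet{klein2025}. We have not shown that the exponent $d/2$ in $\neff$ is optimal. Theorem~\ref{thm:pac} has a factor $\log(1/\delta)$ where the scalar bound has its square root. Coverage conditional on the input is not addressed.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{A quantile lemma for entropic transport}

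Consider $n+m$ scores and points $\mathbf u=(u_1,\dots,u_m)$. Let $\mathcal I$ be the set of $m$-tuples of distinct indices in $\{1,\dots,n+m\}$, so that $|\mathcal I|=(n+1)_m$. For $\mathbf i\in\mathcal I$, let $D_{\mathbf i}$ consist of the $n$ scores whose indices do not appear in $\mathbf i$. Define a probability on $\mathcal I$ by
\begin{equation}\label{eq:pi}
\pi(\mathbf i\mid\mathbf u)\ \propto\ \exp\Big\{\frac1\eps\Big(\Phi(D_{\mathbf i})+\sum_{r=1}^m\langle u_r,S_{i_r}\rangle\Big)\Big\}.
\end{equation}
Let $\mathbf a=(n+1,\dots,n+m)$. Then $D_{\mathbf a}=D$, and $p$ is computed from $D$.

\begin{lemma}\label{lem:quantile}
For all scores and all $\mathbf u$,
\begin{equation}\label{eq:key}
\frac{\prod_r p(u_r\mid S_{n+r})}{\sum_{\mathbf i\in\mathcal I}\prod_r p(u_r\mid S_{i_r})}\le\pi(\mathbf a\mid\mathbf u).
\end{equation}
If the scores are exchangeable, then $\E\,\pi(\mathbf a\mid\mathbf u)=1/(n+1)_m$.
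\end{lemma}

\begin{proof}
The potential $\psi_n$ is optimal for $D$ and admissible for $D_{\mathbf i}$. Hence
\begin{equation}\label{eq:swap}
\Phi(D_{\mathbf i})\le F_{D_{\mathbf i}}(\psi_n)=\Phi(D)+\sum_r\psi_n^\eps(S_{n+r})-\sum_r\psi_n^\eps(S_{i_r}).
\end{equation}
It follows that
\[
\frac{\pi(\mathbf i\mid\mathbf u)}{\pi(\mathbf a\mid\mathbf u)}
\le\prod_r\frac{\exp\{(\langle u_r,S_{i_r}\rangle-\psi_n^\eps(S_{i_r}))/\eps\}}{\exp\{(\langle u_r,S_{n+r}\rangle-\psi_n^\eps(S_{n+r}))/\eps\}}
=\prod_r\frac{p(u_r\mid S_{i_r})}{p(u_r\mid S_{n+r})}.
\]
Sum over $\mathbf i$ and take reciprocals to obtain \eqref{eq:key}. The function $\Phi$ is symmetric, so under exchangeability the variables $\pi(\mathbf i\mid\mathbf u)$, $\mathbf i\in\mathcal I$, have the same law. They sum to one, which gives the expectation.
\end{proof}

For $m=1$ and $S_{n+1}=S_\test$, the denominator in \eqref{eq:key} equals $n+p(u\mid S_{n+1})$ by \eqref{eq:schrodinger}. Therefore
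\begin{equation}\label{eq:one}
\tp(u\mid S_{n+1})\le(n+1)\,\pi(n+1\mid u),\qquad \E\,\tp(u\mid S_{n+1})\le1,
\end{equation}
which proves \eqref{eq:headline}. For the inexact potential of Remark~\ref{rem:comp}, the bound \eqref{eq:swap} holds with an extra term $\eps\eta$ for each $i\le n$. The same computation then gives \eqref{eq:one} for the modified $\tp$.

\subsection{Proof of Theorem~\ref{thm:main} (marginal coverage)}

Take $m=1$. The upper bound rests on the following deterministic estimate.

\begin{lemma}\label{lem:shtarkov}
We have $\sum_{a=1}^{n+1}\sup_u\pi(a\mid u)\le\neff$.
\end{lemma}

\begin{proof}
The bound $n+1$ is clear, and the bound $M$ follows on replacing the supremum by a sum over $u$. If $\rho=0$, then $\pi$ does not depend on $u$ and the sum is $1$. Otherwise let $s_0$ be the center of the enclosing ball, and set
\[
x_a=(S_a-s_0)/\sqrt{\rho\eps},\qquad v=u\sqrt{\rho/\eps}.
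\]
These vectors have norm at most $\sqrt{\rho/\eps}$. Moreover $\pi(a\mid u)=\lambda_ae^{\langle v,x_a\rangle}/\sum_b\lambda_be^{\langle v,x_b\rangle}$ for a probability vector $\lambda$ that does not depend on $u$. Thus $\pi(a\mid u)\le e^{2\rho/\eps}\lambda_a$, which gives the third bound.

For the last bound, let $\phi$ be the standard Gaussian density on $\R^d$. We have
\[
e^{\langle v,x_a\rangle}\phi(y-x_a-v)=\phi(y-x_a)\,e^{\langle v,y\rangle-\|v\|^2/2},
\]
and the last factor does not depend on $a$. Hence $\pi(a\mid u)\,\phi(y-x_a-v)=k(a\mid y)f_v(y)$, where
\[
k(a\mid y)=\frac{\lambda_a\phi(y-x_a)}{\sum_b\lambda_b\phi(y-x_b)},\qquad
f_v(y)=\sum_b\pi(b\mid u)\,\phi(y-x_b-v).
\]
Put $r^2=4\rho/\eps$, so that $\|x_b+v\|\le r$. For $\|z\|\le r$ and $t>0$ one has $\|y-z\|^2\ge\|y\|^2/(1+t)-r^2/t$. Therefore
\[
f_v(y)\le\bar f(y):=(2\pi)^{-d/2}\exp\Big\{\frac{r^2}{2t}-\frac{\|y\|^2}{2(1+t)}\Big\}.
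\]
Integrating over $y$ gives $\pi(a\mid u)\le\int k(a\mid y)\bar f(y)\,dy$ for every $u$. Summing over $a$, we get
\[
\sum_a\sup_u\pi(a\mid u)\le\int\bar f=(1+t)^{d/2}e^{r^2/(2t)}.
\]
The choice $t=r^2/d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The probability of miscoverage is $\E\,T_\alpha(S_{n+1})$. By \eqref{eq:one} and Fubini's theorem it is at most the mass of $\nuo$, which is $1-\alpha$.

For the upper bound, evaluate $p$ and $\tp$ at $S_{n+1}$ and write
\begin{equation}\label{eq:split}
1-T_\alpha(S_{n+1})=\int\tp\,d\nui+\Delta,\qquad \Delta=1-\int\tp\,d\nu .
\end{equation}
The first term has expectation at most $\alpha$ by \eqref{eq:one}. By \eqref{eq:schrodinger} and \eqref{eq:one},
\begin{equation}\label{eq:defect}
\Delta=\int(p-\tp)\,d\nu=\int p\,\frac{p-1}{n+p}\,d\nu\le\sup_u\frac{p}{n+p}\le\sup_u\pi(n+1\mid u).
\end{equation}
By exchangeability and Lemma~\ref{lem:shtarkov}, $\E\Delta\le\E[\neff]/(n+1)$.
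\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac} (coverage given the calibration set)}

Let $P$ be the law of a score, let $S_{n+1},S_{n+2},\dots$ be further independent draws, and put $\gamma=1-\alpha$. Define
\[
w(u,s)=\frac{p(u\mid s)}n,\qquad h=\frac w{1+w}=\frac{\tp}{n+1},\qquad g(u)=\int\tp(u\mid s)\,dP(s).
\]
By \eqref{eq:schrodinger}, $\sum_{i\le n}w(u,S_i)=1$. The miscoverage given $D$ is $Z=\int g\,d\nuo$. Put also $H=\int g^2\,d\nuo$. Inequality \eqref{eq:key} is unchanged if $p$ is replaced by $w$.

\medskip\noindent\emph{Step 1: equal labels control $H$.}
Apply Lemma~\ref{lem:quantile} with $u_1=\dots=u_m=u$. The denominator is $m!$ times the elementary symmetric polynomial of degree $m$ in the numbers $w(u,S_i)$, $i\le n+m$. The first $n$ of these numbers sum to one, so each of their elementary symmetric polynomials is at most one. The denominator is therefore at most $m!\prod_r(1+w(u,S_{n+r}))$. This gives
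\[
\E\,g(u)^m=(n+1)^m\,\E\prod_r h(u,S_{n+r})\le\frac{(n+1)^m\,m!}{(n+1)_m}\le m!,
\]
and so $\E e^{g(u)/2}\le2$.

Let $x=2L$, and note that $x\ge2$. For $y\ge0$,
\[
(x+y)y\le(2x/e+16/e^2)\,e^{y/2}\le2x\,e^{y/2}.
\]
Hence $g(g-x)_+\le2xe^{(g-x)/2}$, and $\E\int g(g-x)_+\,d\nuo\le4x\gamma e^{-L}$. Since $g^2\le xg+g(g-x)_+$, Markov's inequality shows that
\begin{equation}\label{eq:H}
\PP\big(H>2L(Z+\gamma)\big)\le4e^{-L}.
\end{equation}

\medskip\noindent\emph{Step 2: arbitrary labels control a modified power of $Z$.}
For any $\mathbf u$, the denominator in \eqref{eq:key} is at most
\[
\prod_r\sum_{i\le n+m}w(u_r,S_i)=\prod_r\Big(1+\sum_{q\le m}w(u_r,S_{n+q})\Big)\le\prod_{r,q}\big(1+w(u_r,S_{n+q})\big).
\]
Consequently
\begin{equation}\label{eq:pairs}
\prod_rh(u_r,S_{n+r})\prod_{r\ne q}\big(1-h(u_r,S_{n+q})\big)\le\pi(\mathbf a\mid\mathbf u).
\end{equation}
Given $D$, consider the measure $\mu(du,ds)=\tp(u\mid s)\,\nuo(du)\,P(ds)$, which has mass $Z$. Let
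\[
I_k=\int\prod_{\substack{r,q\le k\\ r\ne q}}\big(1-h(u_r,s_q)\big)\,\prod_{r\le k}\mu(du_r,ds_r),\qquad I_0=1,\quad I_1=Z .
\]
Multiply \eqref{eq:pairs} by $(n+1)^m$, integrate each $u_r$ against $\nuo$, and take expectations. This yields
\begin{equation}\label{eq:Im}
\E I_m\le\gamma^m\qquad\text{for every }m\ge1.
\end{equation}

\medskip\noindent\emph{Step 3: a recursion for $I_k$.}
The marginals of $\mu$ are $g\,\nuo$ and $T_\alpha P$, and $T_\alpha P\le P$. Therefore
\[
\iint h(u,s')\,\mu(du,ds)\,\mu(du',ds')\le\int g(u)\,\frac{g(u)}{n+1}\,d\nuo(u)=\frac H{n+1}.
\]
In $I_{k+1}$, the product of the factors that involve the index $k+1$ is at least
\[
1-\sum_{q\le k}\big[h(u_{k+1},s_q)+h(u_q,s_{k+1})\big].
\]
The constant $1$ contributes $ZI_k$. In the $q$-th subtracted term, bound by one all other factors that involve the index $q$. The integral then factorizes, and we obtain
\begin{equation}\label{eq:rec}
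I_{k+1}\ge ZI_k-\frac{2kH}{n+1}\,I_{k-1}\qquad(k\ge1).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Set
\[
b=\frac{8L^2}{n+1},\qquad t=\sqrt{b\gamma}+b,\qquad m=1+\Big\lfloor\frac{Lt}b\Big\rfloor ,
\]
and note that $t^2\ge b(\gamma+t)$. Let $\mathcal E$ be the event that $Z>\gamma+2t$ and $H\le2L(Z+\gamma)$. On $\mathcal E$, the number $z=(Z+\gamma)/2$ satisfies $\gamma+t<z<Z-t$. Also, for $k\le m-1$,
\[
\frac{2kH}{n+1}\le\frac{8kLz}{n+1}=\frac{kbz}L\le tz .
\]
We have $I_1\ge zI_0$. If $I_k\ge zI_{k-1}$ and $k\le m-1$, then \eqref{eq:rec} gives $I_{k+1}\ge(Z-t)I_k\ge zI_k$. By induction, $I_m\ge(\gamma+t)^m$ on $\mathcal E$. Markov's inequality and \eqref{eq:Im} now give
\[
\PP(\mathcal E)\le\Big(\frac\gamma{\gamma+t}\Big)^m\le\exp\Big\{-\frac{mt}{\gamma+t}\Big\}\le\exp\Big\{-\frac{Lt^2}{b(\gamma+t)}\Big\}\le e^{-L}.
\]
With \eqref{eq:H}, this shows $\PP(Z>\gamma+2t)\le5e^{-L}=\delta$. Finally, $2t\le6L\sqrt{\gamma/(n+1)}+16L^2/(n+1)$. \qed

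\subsection{Proof of Proposition~\ref{prop:consistency} (consistency)}

Take $m=1$ in \eqref{eq:pi}. Given the scores, let $\Gamma_n$ be the law of $(S_a,u)$ when $u\sim\nu$ and $a\sim\pi(\cdot\mid u)$. Its first marginal gives weight $\omega_a=\int\pi(a\mid u)\,d\nu(u)$ to $S_a$. Apply \eqref{eq:one} and \eqref{eq:defect} with $S_a$ as the held-out score. This gives $(n+1)\omega_a\ge1-\sup_u\pi(a\mid u)$. By Lemma~\ref{lem:shtarkov}, the first marginal is within total variation distance $\neff/(n+1)$ of the empirical law of the $n+1$ scores. This distance is $O(\eps^{-d/2}/n)$ and tends to zero, so the first marginal converges weakly to $P$ almost surely.

Let $c_a(u)=\Phi(D_a)+\langle u,S_a\rangle$. The entropy of $\pi(\cdot\mid u)$ is at most $\log(n+1)$, so
\[
\sum_a\pi(a\mid u)\,c_a(u)\ge\max_ac_a(u)-\eps\log(n+1).
\]
The term $\Phi(D_a)$ has the same mean under all couplings of the marginals of $\Gamma_n$. Hence $\Gamma_n$ maximizes the mean of $\langle u,s\rangle$ among these couplings, up to $\eps\log(n+1)\to0$. On compact sets the optimal value is weakly continuous in the marginals, so every weak limit of $\Gamma_n$ is an optimal coupling of $P$ and $\nu$. By \citet{brenier1991} that coupling is unique. It is the law $\Gamma$ of $(S,\RR(S))$, where $\RR$ is the gradient of a convex function. Thus $\Gamma_n\to\Gamma$ weakly, almost surely.

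Choose $\RR$ as a measurable selection of the subdifferential, so that it is continuous at $P$-almost every point. Let $A$ be the set of pairs $(s,u)$ for which exactly one of $\|\RR(s)\|$ and $\|u\|$ exceeds $\alpha$. If $\RR$ is continuous at $s$ and $\|\RR(s)\|\ne\alpha$, then $(s,\RR(s))$ is not in the closure of $A$. This closure is therefore $\Gamma$-null, and $\Gamma_n(A)\to0$ almost surely. By \eqref{eq:split}, \eqref{eq:one} and exchangeability,
\[
\PP\big(S_{n+1}\in\Qn(\alpha)\triangle\mathcal Q(\alpha)\big)
\le\E\int\mathbf 1_A(S_{n+1},u)\,\tp(u\mid S_{n+1})\,d\nu(u)+\E\Delta
\le\E\,\Gamma_n(A)+\E\Delta .
\]
Both terms tend to zero. \qed

\subsection{Proofs for Section~\ref{sec:unreg} (unregularized ranks)}

\begin{proof}[Proof of Theorem~\ref{thm:unreg}]
The argument uses only the array $c_{aj}=\langle U_j,S_a\rangle$, and applies to any array with exchangeable rows. We may assume that $B$ is not empty.

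Suppose first that general position holds. Let $\beta$ be a vector of nonnegative integers, supported on $B$, with sum $m$. Consider the maximization of $\sum c_{aj}\Pi_{aj}$ over nonnegative $(n+m)\times M$ matrices with row sums $1$ and column sums $n\nu_j+\beta_j$. The maximizer $\Pi^\beta$ is unique. Indeed, the support of the difference of two maximizers would contain a cycle. All dual constraints are tight along this cycle, so its alternating sum would vanish, contrary to general position.

Call a set $A$ of $m$ rows \emph{bad} if some potential $\psi$ that is optimal for the other $n$ rows admits labels $j_a\in J_\psi(S_a)\cap B$ for all $a\in A$. For such a set, let $\beta_j$ be the number of $a\in A$ with $j_a=j$. Complete an optimal plan for the other $n$ rows by sending each $a\in A$ to $j_a$. The result satisfies complementary slackness with $\psi$, so it equals $\Pi^\beta$. Column $j$ of $\Pi^\beta$ has at most $\lfloor n\nu_j\rfloor+\beta_j$ entries equal to one, and $A$ is obtained by choosing $\beta_j$ of them for each $j$. The number of bad sets is thus at most
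\[
\sum_\beta\prod_{j\in B}\binom{\lfloor n\nu_j\rfloor+\beta_j}{\beta_j}=[z^m]\,(1-z)^{-\kappa}=\frac{(\kappa)_m}{m!}.
\]
By exchangeability, each of the $(n+1)_m/m!$ sets of $m$ rows is bad with the same probability. This proves the second statement.

For the first statement, replace $c_{aj}$ by $c_{aj}+\sigma G_{aj}$, with independent standard Gaussian variables $G_{aj}$ and $\sigma=1,\frac12,\frac13,\dots$ The perturbed arrays have exchangeable rows and are almost surely in general position. The optimal dual pairs $(\varphi,\psi)$ for the first $n$ rows are the solutions of
\[
\varphi_a+\psi_j\ge c_{aj},\qquad\sum_a\varphi_a+n\sum_j\nu_j\psi_j\le\operatorname{val}(c),
\]
where the optimal value $\operatorname{val}(c)$ is continuous in $c$. For a feasible system of linear inequalities with a fixed matrix, the distance from a point to the solution set is at most a constant times its largest violation \citep{hoffman1952}. So every $\psi\in\Psi_n$ is a limit, as $\sigma\to0$, of optimal potentials for the perturbed arrays. The condition $J_\psi(S_a)\subset B$ is open in $(\psi,c)$. Hence, on the event in the first statement, the corresponding perturbed event holds for all small $\sigma$. Fatou's lemma concludes the proof.
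\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
(a) Take $B=\{n-\ell+1,\dots,n\}$ and $m=1$. Then $\kappa=2\ell$, and $\|\RR_n(s)\|>1-\ell/n$ if and only if $J_\psi(s)\subset B$.

(b) We may assume $2\ell<n+1$. Let $Z=\sup_{\psi\in\Psi_n}P\{s:J_\psi(s)\subset B\}$, where $P$ is the law of a score. Theorem~\ref{thm:unreg} gives $\E Z^m\le(2\ell)_m/(n+1)_m=\E W^m$ for every $m$, where $W\sim\operatorname{Beta}(2\ell,n+1-2\ell)$. So $\E e^{\lambda Z}\le\E e^{\lambda W}$ for all $\lambda\ge0$. A $\operatorname{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ \citep{marchal2017}, and the Chernoff bound gives the claim.

(c) Given distinct scores, each sum in the definition of general position is a sum of independent atomless variables, because $d\ge2$. General position therefore holds almost surely. Let $N_j$ be the number of scores with rank $U_j$ among the $n_2$ held-out scores and the test score. The norms of the $U_j$ are distinct, so $\nties=\max_jN_j$. Put $\lambda=(n_2+1)/(n_1+1)$. Theorem~\ref{thm:unreg}, with $n_1$ in place of $n$ and $B=\{j\}$, gives
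\[
\E\binom{N_j}m\le\binom{n_2+1}m\frac{(m+1)!}{(n_1+1)_m}\le(m+1)\lambda^m .
\]
With $x=1/(2\lambda)$, it follows that $\E(1+x)^{N_j}\le\sum_m(m+1)2^{-m}=4$. By Jensen's inequality,
\[
\E\,\nties\le\frac{\log(4n_1)}{\log(1+x)}\le(1+2\lambda)\log(4n_1).
\]
Let $k=\lceil\alpha(n_2+1)\rceil$. The test score is covered exactly when the norm of its rank is at most the $k$-th smallest of the $n_2+1$ norms. At most $k-1+\nties$ of these scores have this property. By exchangeability, as in the proof of \eqref{eq:source}, the coverage is at most $\alpha+\E[\nties]/(n_2+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
After a translation and a rotation, write $S_i=x_ie_1$. Let $v_j=\langle U_j,e_1\rangle$, and order the labels so that $v_{j_1}<\dots<v_{j_n}$. Choose any $t_k\in[x_{(k)},x_{(k+1)}]$ for $1\le k<n$, put $t_0=-\infty$ and $t_n=\infty$, and define $\psi$ by
\[
\psi_{j_{k+1}}-\psi_{j_k}=t_k\,(v_{j_{k+1}}-v_{j_k}).
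\]
Then $j_k\in J_\psi(xe_1)$ for $t_{k-1}\le x\le t_k$, and it is the only maximizer when both inequalities are strict. In particular $j_k\in J_\psi(x_{(k)}e_1)$ for all $k$, so $\psi$ is optimal by complementary slackness.

Let $B=\{n-\ell+1,\dots,n\}$. Take $t_k=x_{(k+1)}$ if $j_k\in B$, and $t_k=x_{(k)}$ otherwise. The calibration scores cut the segment into $n+1$ gaps, and every gap next to an $x_{(k)}$ with $j_k\in B$ receives a label in $B$. There are $2\ell-N$ such gaps, where $N=\#\{k:j_k,j_{k+1}\in B\}$. Given the reference, the test score falls in each gap with probability $1/(n+1)$. It remains to show that $\E N\le\zeta\ell$.

Since $d\ge2$, the variable $\xi=\langle\theta_1,e_1\rangle$ has a density that is continuous and positive on $(-1,1)$. Fix $\eta\in(0,1/3)$ with $\PP(|\xi|>1-3\eta)\le\zeta/2$. There are constants $0<c<C$, depending only on $d$ and $\eta$, such that each $v_j$ with $j\ge(1-\eta)n$ has a density between $c$ and $C$ on $[-1+2\eta,1-2\eta]$. Let $\gamma_0\le\eta^2$. Then these indices include $B$ and at least $\eta n/2$ others, and $h=(n\ell)^{-1/2}\le\eta$.

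Fix $j\in B$ and condition on $v_j$, with $|v_j|\le1-3\eta$. The label that follows $j$ can be in $B$ only if the interval $(v_j,v_j+h]$ contains some $v_i$ with $i\in B$, or contains no $v_i$ with $i\notin B$. The probability of this is at most $C\ell h+e^{-c\eta nh/2}$. Hence
\[
\frac{\E N}\ell\le\frac\zeta2+C\sqrt{\ell/n}+\exp\Big\{-\frac{c\eta}2\sqrt{n/\ell}\Big\},
\]
which is at most $\zeta$ when $\gamma_0$ is small enough.
\end{proof}

\section{Related works}\label{app:related}

\emph{Transport-based conformal methods.} The split methods of \citet{thurin2025} and \citet{klein2025} and the augmented assignment of \citet{ndiaye2025} are the closest procedures. \citet{zhang2026} learn the transport cost on separate data to reduce volume, and then calibrate by splitting or by augmentation. For exact assignment to $n+1$ equal atoms, the results of \citet{ndiaye2025} and \citet{xu2026} are identities, and we do not improve on them. The count in the proof of Theorem~\ref{thm:unreg} extends, as an inequality, the bijection with which \citet{xu2026} identifies the Dirichlet law.

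\emph{Leave-one-out values.} The use of leave-one-out optimal values as prices goes back to assignment markets \citep{leonard1983}. \citet{ndiaye2025} and \citet{xu2026} leave out a reference point. In \eqref{eq:pi} we leave out scores, and the values serve only in the proof. \citet{mourtada2022} correct a plug-in density by comparing empirical risk minimizers with and without the test point. The ratio in \eqref{eq:headline} has the form of a conformal e-value \citep{vovk2020,balinsky2024,gauthier2025}. The usual proof that such a ratio is valid needs the test point and the calibration points to be treated symmetrically. Here $p$ is fitted on the calibration points alone, and \eqref{eq:swap} replaces the symmetry.

\emph{Statistics of entropic transport.} \citet{rigollet2022} and \citet{gonzalez2026}, among others, bound the distance between empirical and population quantities, with constants that depend on the regularization. Theorem~\ref{thm:pac} makes no comparison with a population plan, which is why it is uniform in $\eps$. The induction in its last step follows the usual proof of the Lov\'asz local lemma. The quantity in Lemma~\ref{lem:shtarkov} is the sum of \citet{shtarkov1987}, and our proof reduces it to the Gaussian case studied by \citet{mourtada2023}. Adding the two variables to obtain the exponent $d/2$ is Minty's device, used for entropic costs by \citet{carlier2023}.

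\end{document}
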